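\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\hs}{\mathbf{h}^{*}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\np}{\ensuremath{\mathsf{NP}}}
\newcommand{\pp}{\ensuremath{\mathsf{PP}}}
\newcommand{\bpp}{\ensuremath{\mathsf{BPP}}}
\newcommand{\nppp}{\ensuremath{\mathsf{NP^{PP}}}}
\newcommand{\nppoly}{\ensuremath{\mathsf{NP/poly}}}
\newcommand{\pnppoly}{\ensuremath{\mathsf{P^{NP}/poly}}}
\newcommand{\pmap}{\textsc{Partial MAP}}
\newcommand{\spmap}{\textsc{Similar Partial MAP}}
\newcommand{\dpmap}{\textsc{Dissimilar Partial MAP}}
\newcommand{\fproblem}[3]{\begin{flushleft}\noindent #1\\
{\bf Instance: }#2.\\{\bf Output: }#3.\end{flushleft}}

\begin{document}
\title{Avoiding the best explanation in Bayesian networks: Conditional lower bounds and a threshold}
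\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Avoiding the best explanation in Bayesian networks}
\institute{}
\maketitle

\begin{abstract}
Kwisthout showed that it is \nppp-hard, for constants $m$ and $d$, to find one of the $m$ best explanations in a Bayesian network at Hamming distance at least (or at most) $d$ from the best one. We ask how far these requirements can be relaxed. Consider binary networks of indegree at most $\Delta\ge2$ with $n$ explanation variables and at most $n^{1+\epsilon}$ observed variables. If $n^{1/\Delta+\epsilon}$ hidden variables are allowed, then no deterministic polynomial-time algorithm can always name {\em any} explanation other than the best one, unless $\pp\subseteq\nppoly$. For $n^{1/\Delta-\epsilon}$ hidden variables we give such an algorithm. The lower bound extends to all $m$ and $d$ for which our instances have both valid and invalid answers, and to randomized algorithms. Unless the polynomial hierarchy collapses, no polynomial-time algorithm improves on the failure probability of a uniformly random guess on all these instances, or on its success probability, by a relative amount of $1/\mathrm{poly}(n)$.
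\end{abstract}

\section{Introduction}

The \pmap\ problem asks for the most probable joint value assignment to the explanation variables of a Bayesian network, given some evidence and after summing out the remaining (hidden, or intermediate) variables. Its decision variant is \nppp-complete \cite{Park04}. Kwisthout \cite{Kwisthout18} studied two ways of asking for an alternative to this MAP explanation. In both, the alternative must be among the $m$ best explanations. A {\em similar} alternative differs from the MAP explanation in at most $d$ variables, and a {\em dissimilar} one in at least $d$. He proved both problems \nppp-hard for constant $m$ and $d$, even for binary variables and indegree two, and left open the variants in which plausibility is measured by probability instead of rank.

With $n$ binary explanation variables, the parameters can be relaxed much further. The mildest request for a dissimilar explanation has $m=2^n$ and $d=1$: name any explanation that is not the best one. For $n=1$ this is \pmap\ itself, so the interesting case is that of $n$ close to the size of the network. A random guess then fails with probability only $2^{-n}$. Adding dummy variables to a hard instance, as in \cite{Kwisthout18}, proves nothing here, because an algorithm can simply be wrong about a dummy variable. We obtain two results.

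\begin{enumerate}
\item {\em A lower bound (Theorem~\ref{lower}).} We construct binary networks with indegree at most $\Delta$, at most $n^{1/\Delta+\epsilon}$ intermediate variables and at most $n^{1+\epsilon}$ evidence variables. Unless the polynomial hierarchy collapses, uniform guessing is worst-case optimal on them among polynomial-time algorithms, up to a factor $1\pm1/\mathrm{poly}(n)$ in both the failure and the success probability. This holds for the dissimilar problem whenever $d\ge1$ and $m\ge2^d$, and for the similar problem whenever $m<2^n$ or $d<n$. It carries over to value approximation (Corollary~\ref{value}).
\item {\em An algorithm (Theorem~\ref{upper}).} With at most $n^{1/\Delta-\epsilon}$ intermediate variables, and the other restrictions unchanged, an explanation other than the best can be found in deterministic polynomial time. The algorithm does not compute the probability of any explanation.
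\end{enumerate}

\noindent For indegree two, and under these restrictions and assumptions, the task of avoiding the MAP explanation thus turns from easy to hard at about $\sqrt n$ intermediate variables.

Structure approximation and rank approximation were separately shown to be intractable in \cite{Kwisthout13,Kwisthout15}. For example, it is \np-hard to obtain the MAP value of a single variable. Our task is weaker, as the algorithm need not know on which variable it is right or wrong, and on our networks it is not \np-hard unless $\np\subseteq\bpp$ (Section~\ref{nphard}). The closest lower bounds that we know of concern \np\ witnesses. Sheldon and Young \cite{Sheldon13} showed that, for a universal verifier, coming within distance $n/2+O(\sqrt{n\log n})$ of a witness is \np-hard. Zabokritskiy \cite{Zabokritskiy26}, who also reviews recent work on 3-SAT, showed that reducing the failure probability of a uniform guess by a relative amount $n^{-a}$, $a<1/2$, implies $\mathsf{RP}=\np$. Both results need that failure probability to be at least inverse polynomial. For \pmap\ we reach failure probabilities down to $2^{-n}$. This depends on the intermediate variables, and we claim nothing new about 3-SAT.

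Several of our tools have predecessors. A deterministic algorithm that excludes one answer vector for a list of instances is known as a membership comparator \cite{Ogihara95}. The idea of turning it into small circuits, one position at a time, is due to Amir, Beigel, and Gasarch \cite{Amir03}. Lemma~\ref{guess}(i) adapts that idea to randomized algorithms with a small relative advantage, and we claim no novelty for its deterministic case. Lemma~\ref{guess}(ii) is a direct product argument of the kind studied by Drucker \cite{Drucker13}. Storing many instances on $\Delta$-tuples of few variables is familiar from kernelization lower bounds \cite{Dell12,Dell14}, and linear dependence among low-degree polynomials is used for the matching kernels \cite{Jansen19}.

Section~\ref{prelim} fixes notation and states the results that we use. Section~\ref{main} contains the lower bound and the algorithm, and Section~\ref{conclusion} lists what remains open.

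\section{Preliminaries}
\label{prelim}

A Bayesian network consists of a directed acyclic graph and a conditional probability table (CPT) for each variable given its parents. The joint distribution is the product of the tables. All our variables take values in $\{0,1\}$, and all table entries are rationals written in binary. A {\em leaf} is a variable without children. A {\em gate} is a variable that is a deterministic function of at most two parents.

In an instance of \pmap, the $N$ variables are partitioned into an explanation set $\mathbf H=\{H_1,\dots,H_n\}$, a set $\mathbf I$ of $r$ intermediate variables, and an evidence set $\mathbf E$ with observed values $\e$, where $\pr(\e)>0$. An {\em explanation} is an assignment $\h\in\{0,1\}^n$ to $\mathbf H$. For $z\in\{0,1\}^n$ we write $|z|$ for the number of ones and $\val(z)=\sum_j z_j2^{n-j}$. The Hamming distance between $\h$ and $\h'$ is $|\h\oplus\h'|$. We order explanations by decreasing $\pr(\h\mid\e)$ and break ties by increasing $\val(\h)$. The {\em rank} of an explanation is its position in this order, and the MAP explanation $\hs$ is the one of rank $1$.

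We identify a language $L$ with its characteristic function. If $L\in\pp$, then there are a polynomial $w=w(k)\ge1$ and polynomial-size circuits $M_k$ such that, for $x\in\{0,1\}^k$,
\begin{equation}
x\in L\iff \mathrm{acc}(x):=\pr_{\omega\in\{0,1\}^w}[M_k(x,\omega)=1]>\tfrac12 .
\label{ppdef}
\end{equation}
The classes \nppoly\ and \pnppoly\ consist of the languages with polynomial-size nondeterministic circuits and with polynomial-size circuits that have \textsc{SAT} oracle gates, respectively. The first is contained in the second. If $\pp\subseteq\pnppoly$, then $\mathsf{NP^{NP}}\subseteq\pnppoly$ by Toda's theorem \cite{Toda91}. The Karp--Lipton theorem \cite{Karp80}, relativized to \textsc{SAT}, then collapses the polynomial hierarchy to its third level.

Besides the minimax theorem for finite games and Hoeffding's inequality, we use two facts about the fraction $\mu(\Gamma)$ of inputs accepted by a given Boolean circuit $\Gamma$. In both, $1/\gamma$ is given in unary, and the random bits of the original procedure are fixed nonuniformly after amplification.

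\begin{description}
\item[Lower bound test \cite{Goldwasser86}.] There are polynomial-size nondeterministic circuits that, given $\Gamma$, $\gamma$ and a rational $\theta>0$, accept if $\mu(\Gamma)\ge(1+\gamma)\theta$ and reject if $\mu(\Gamma)\le(1-\gamma)\theta$.
\item[Approximate counting \cite{Stockmeyer85}.] There are polynomial-size circuits with \textsc{SAT} oracle gates that, given $\Gamma$ and $\gamma$, compute $\mu(\Gamma)$ within a factor $1\pm\gamma$.
\end{description}

\section{Main results}
\label{main}

We study the two problems of \cite{Kwisthout18}, but let the integers $m$ and $d$ be arbitrary functions of $n$ with $1\le m\le2^n$ and $0\le d\le n$.

\fproblem{$(m,d)$-\spmap}
{An instance of \pmap}
{An explanation $\h$ of rank at most $m$ with $|\h\oplus\hs|\le d$}

\fproblem{$(m,d)$-\dpmap}
{An instance of \pmap}
{An explanation $\h$ of rank at most $m$ with $|\h\oplus\hs|\ge d$, or $\emptyset$ if there is none}

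Call an instance {\em lexicographic} if $\pr(\h\mid\e)$ is a strictly decreasing function of $\val(\h\oplus\hs)$. Such an instance has no ties, and $\h$ has rank $1+\val(\h\oplus\hs)$. So $\h$ is a valid answer exactly if $\h\oplus\hs\in\Omega_n$, where
\[
\Omega_n=\{z:\val(z)<m,\ |z|\le d\}\quad\text{or}\quad
\Omega_n=\{z:\val(z)<m,\ |z|\ge d\}
\]
for the similar and the dissimilar problem, respectively. A uniform guess succeeds with probability $s_n=|\Omega_n|/2^n$. We call $(m,d)$ {\em admissible} if $0<s_n<1$ for all large $n$. For the similar problem this means $(m,d)\ne(2^n,n)$. For the dissimilar problem it means $d\ge1$ and $m\ge2^d$.

Let $\mathcal L(\Delta,\epsilon)$ be the class of lexicographic instances in which the indegree is at most $\Delta$, all explanation variables are leaves, $r\le n^{1/\Delta+\epsilon}$, and $|\mathbf E|\le n^{1+\epsilon}$.

\begin{theorem}
\label{lower}
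Fix $\Delta\ge2$, $\epsilon>0$ and an integer $c\ge1$. Let $\mathcal A$ be a randomized polynomial-time algorithm for $(m,d)$-\spmap\ or $(m,d)$-\dpmap, with $(m,d)$ admissible.
\begin{enumerate}
\item[(i)] If $\mathcal A$ fails with probability at most $(1-n^{-c})(1-s_n)$ on all instances in $\mathcal L(\Delta,\epsilon)$ with $n$ large enough, then $\pp\subseteq\nppoly$.
\item[(ii)] If $\mathcal A$ succeeds with probability at least $(1+n^{-c})s_n$ on all instances in $\mathcal L(\Delta,\epsilon)$ with $n$ large enough, then $\pp\subseteq\pnppoly$.
\end{enumerate}
In either case the polynomial hierarchy collapses to its third level.
\end{theorem}

Part (i) covers every correct deterministic algorithm. We first build a network whose MAP explanation lists the answers to $n$ unrelated instances of a \pp\ language, with no other explanation variables. We then show that any noticeable relative advantage in avoiding or hitting this list gives small circuits for the language. The algorithm follows in Section~\ref{algorithm}.

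\subsection{The construction}

\begin{lemma}
\label{network}
Fix $L\in\pp$, $\Delta\ge2$ and $\epsilon>0$. There are a polynomially bounded function $n=n(k)$, tending to infinity, and polynomial-size circuits that map any $x_1,\dots,x_n\in\{0,1\}^k$ to an instance in $\mathcal L(\Delta,\epsilon)$ with
\[
\hs=(L(x_1),\dots,L(x_n)).
\]
In this instance the posterior probabilities of any two explanations differ by a factor of at most $1+1/n$.
\end{lemma}

\begin{proof}
Take $M_k$ and $w$ as in (\ref{ppdef}), with gates of fan-in at most two, and put $\tau=\frac12+2^{-w-1}$. Since $\mathrm{acc}(x)$ is a multiple of $2^{-w}$, we have $|\mathrm{acc}(x)-\tau|\ge2^{-w-1}$, and $\mathrm{acc}(x)>\tau$ exactly if $x\in L$. Let $t\ge2$ be a power of two, to be chosen below, and let $n=t^\Delta$. We identify each index $j\in\{1,\dots,n\}$ with a tuple $(j_1,\dots,j_\Delta)\in\{1,\dots,t\}^\Delta$.

\smallskip\noindent{\em Intermediate variables.}
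The roots are independent uniform bits. They form an address $\mathbf A=(A_1,\dots,A_\Delta)\in\{1,\dots,t\}^\Delta$, a register $\mathbf X\in\{0,1\}^k$, and a string $\mathbf W\in\{0,1\}^w$. A copy of $M_k$ computes $O=M_k(\mathbf X,\mathbf W)$. Further gates compute
\[
S_{l,v}=[A_l=v],\qquad T_{v,i,b}=S_{\Delta,v}\wedge[X_i=b],\qquad U_v=S_{\Delta,v}\wedge O
\]
for all $l\le\Delta$, $v\le t$, $i\le k$ and $b\in\{0,1\}$. For each $l$, the variables $S_{l,v}$ need fewer than $2t$ gates in total, one for each possible nonempty prefix of the bits of $A_l$. Hence $r\le t\,Q(k)$ for a polynomial $Q(k)\ge k$ that does not depend on $t$. We take for $t$ the least power of two with $t^\epsilon\ge3Q(k)$. Then $n$ is polynomially bounded and $r\le n^{1/\Delta+\epsilon}$.

\smallskip\noindent{\em Evidence variables.}
For $j\le n$ and $i\le k$, let $b$ be the complement of the $i$th bit of $x_j$. Add a variable $E_{j,i}$ with the $\Delta$ parents
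\[
S_{1,j_1},\ \dots,\ S_{\Delta-1,j_{\Delta-1}},\ T_{j_\Delta,i,b}.
\]
It is $0$ if all its parents are $1$, and it is $1$ otherwise. All these $nk\le n^{1+\epsilon}$ variables are observed to be $1$. The evidence therefore says precisely that $\mathbf X=x_{\mathbf A}$. This event has probability $2^{-k}$ for every value of $(\mathbf A,\mathbf W)$, so $\mathbf A$ and $\mathbf W$ remain uniform and independent given $\e$. All expectations below are conditional on $\e$.

\smallskip\noindent{\em Explanation variables.}
The leaf $H_j$ has the $\Delta$ parents $S_{1,j_1},\dots,S_{\Delta-1,j_{\Delta-1}}$ and $U_{j_\Delta}$. Their conjunction is $[\mathbf A=j]\cdot O$, so
\[
Z_j=[\mathbf A=j]\cdot O-\tau/n
\]
is a function of these parents. We have $|Z_j|\le1$ and $\ex Z_j=(\mathrm{acc}(x_j)-\tau)/n$. Put $g=2^{-w-1}/n$ and $\eta=g/8$, and define
\[
\pr(H_j=1\mid\text{parents})=\tfrac12(1+\eta^jZ_j).
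\]
These numbers have polynomially many bits. Writing $\sigma_j=2h_j-1$, we get
\begin{equation}
\pr(\h\mid\e)=2^{-n}\,\ex\prod_{j=1}^n(1+\sigma_j\eta^jZ_j).
\label{posterior}
\end{equation}

\smallskip\noindent{\em The order of the explanations.}
Since $\eta\le\frac14$, any product of factors $1\pm\eta^iZ_i$ with distinct indices $i\ge l\ge1$ differs from $1$ by at most
\begin{equation}
\exp\Bigl(\sum_{i\ge l}\eta^i\Bigr)-1\le2\eta^l.
\label{product}
\end{equation}
Thus all posteriors lie in the range $(1\pm2\eta)2^{-n}$. As $\eta\le1/(32n)$, this proves the last claim of the lemma.

Now let $\h$ and $\h'$ first differ at position $j$, where $h_j=L(x_j)$. Then $\ex[\sigma_jZ_j]\ge g$. Let $P$ be the common product of their factors in (\ref{posterior}) with index below $j$. Let $R$ and $R'$ be the products of their factors with index above $j$. By (\ref{product}), both $PR$ and $PR'$ are within $2\eta$ of $1$, $|R-R'|\le4\eta^{j+1}$, and $0<P\le2$. Hence
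\begin{align*}
2^n\bigl(\pr(\h\mid\e)-\pr(\h'\mid\e)\bigr)
&=\eta^j\,\ex[\sigma_jZ_j(PR+PR')]+\ex[P(R-R')]\\
&\ge\eta^j(2g-4\eta)-8\eta^{j+1}=\eta^jg/2>0 .
\end{align*}
Of any two explanations, the more probable is therefore the one that agrees with $L(x_j)$ at the first position $j$ where they differ. So the instance is lexicographic, with the stated MAP explanation. \qed
\end{proof}

\subsection{From better guesses to small circuits}

\begin{lemma}
\label{guess}
Let $L$ be any language, and let $n$ and $1/\delta$ be polynomially bounded positive integer functions of $k$. For all large $k$, let $C$ be a randomized circuit of polynomial size that maps $\mathbf x=(x_1,\dots,x_n)\in(\{0,1\}^k)^n$ to $\{0,1\}^n$. Write $p_0(\mathbf x)$ for the probability that $C(\mathbf x)=(L(x_1),\dots,L(x_n))$.
\begin{enumerate}
\item[(i)] If always $p_0(\mathbf x)\le(1-\delta)2^{-n}$, then $L\in\nppoly$.
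\item[(ii)] If always $p_0(\mathbf x)\ge(1+\delta)2^{-n}$, then $L\in\pnppoly$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a large $k$, and put $\Sigma=\{0,1\}^k$ and $\gamma=\delta/(2n)$. For $0\le j\le n$ let
\[
p_j(\mathbf x)=\pr[\,C(\mathbf x)_i=L(x_i)\text{ for all }i>j\,],
\]
so that $p_n=1$. Given a position $j\ge1$, we write $\mathbf x=(u,x,y)$ with $u\in\Sigma^{j-1}$, $x\in\Sigma$ and $y=(y_{j+1},\dots,y_n)$. For $b\in\{0,1\}$ put
\[
q_b(u,x,y)=\pr[\,C(\mathbf x)_j=b\text{ and }C(\mathbf x)_i=L(y_i)\text{ for all }i>j\,].
\]
Then
\begin{equation}
q_0+q_1=p_j\qquad\text{and}\qquad q_{L(x)}=p_{j-1}.
\label{split}
\end{equation}
Moreover, $q_b$ is the acceptance probability of a circuit that can be written down from $C$, $\mathbf x$ and the labels $L(y_i)$. Neither $L(x)$ nor the labels of $u$ are needed.

\smallskip\noindent{\em (i)}
Let $\theta_j=((1-\gamma)/2)^{n-j}$. Say that level $j$ is {\em covered} if there are sets $Y_{j+1},\dots,Y_n\subseteq\Sigma$, each of size at most $4kn$, such that for every $v\in\Sigma^j$ some $y\in Y_{j+1}\times\dots\times Y_n$ has $p_j(v,y)\ge\theta_j$. Level $n$ is covered, since $p_n=\theta_n=1$. Level $0$ is not, since $\theta_0\ge(1-\delta/2)2^{-n}$ exceeds every $p_0(\mathbf x)$. Fix $j\ge1$ such that level $j$ is covered and level $j-1$ is not, and let $Y$ be the product of the sets that cover level $j$.

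Say that $x\in\Sigma$ {\em extends} $u\in\Sigma^{j-1}$ if $p_{j-1}(u,x,y)\ge\theta_{j-1}$ for some $y\in Y$. Suppose there were a distribution on $x$ under which every $u$ is extended with probability at least $\frac14$. Then $4kn$ independent samples would all fail to extend a given $u$ with probability at most $\exp(-kn)$. There are at most $2^{kn}$ tuples $u$, so some set $Y_j$ of at most $4kn$ strings would contain an extension of each of them. This would cover level $j-1$.

By the minimax theorem there is thus a distribution on $u$ under which each fixed $x$ extends $u$ with probability less than $\frac14$. Draw $8k$ independent samples from it. By Hoeffding's inequality, a given $x$ extends at least half of them with probability at most $\exp(-k)<2^{-k}$. So we can fix a list of $8k$ tuples $u$ such that every $x\in\Sigma$ extends fewer than half of its entries.

If $x$ does not extend $u$, then by (\ref{split})
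\begin{equation}
q_{L(x)}(u,x,y)<\theta_{j-1}=(1-\gamma)\theta_j/2\qquad\text{for all }y\in Y.
\label{sound}
\end{equation}
Since level $j$ is covered, some $y\in Y$ has $p_j(u,x,y)\ge\theta_j$. Subtracting (\ref{sound}) gives
\begin{equation}
q_{1-L(x)}(u,x,y)>(1+\gamma)\theta_j/2\qquad\text{for some }y\in Y.
\label{complete}
\end{equation}

Our nondeterministic circuit for $L$ stores $C$, $j$, the list, and the sets $Y_i$ with the labels of their elements. This is a polynomial amount of data. On input $x$ it guesses, for each entry $u$ of the list, a tuple $y\in Y$, and runs the lower bound test on $q_0(u,x,y)$ with threshold $\theta_j/2$. It accepts if more than half of the tests accept. If $x\in L$, then by (\ref{complete}) the test can be made to accept for every entry that $x$ does not extend. If $x\notin L$, then by (\ref{sound}) it rejects for every such entry, whatever is guessed. These entries form a majority, so the circuit is correct.

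\smallskip\noindent{\em (ii)}
Now $p_j\ge p_0>0$ for all $j$. The ratios $\rho_j=p_{j-1}/p_j$ have product $p_0$. By the inequality of arithmetic and geometric means, every $\mathbf x$ satisfies
\[
\frac1n\sum_{j=1}^n\rho_j(\mathbf x)\ge\frac{(1+\delta)^{1/n}}2\ge\frac{1+\gamma}2 .
\]
Call a triple $(j,u,y)$ a {\em context}. Given any distribution on $\Sigma$, draw $x_1,\dots,x_n$ independently from it and draw $j$ uniformly. The resulting context is independent of $x_j$. Hence some fixed context has $\ex_x\,\rho_j(u,x,y)\ge\frac12+\frac\gamma2$. By the minimax theorem, some distribution on contexts achieves this expectation for each fixed $x$. By Hoeffding's inequality and a union bound over $x$, there is a list of $O(k/\gamma^2)$ contexts on which $\rho_j(u,x,y)$ has average at least $\frac12+\frac\gamma4$ for every $x$.

By (\ref{split}), the quotient $q_1/(q_0+q_1)$ equals $\rho_j$ if $x\in L$, and $1-\rho_j$ otherwise. Its average over the list is therefore at least $\frac12+\frac\gamma4$ if $x\in L$, and at most $\frac12-\frac\gamma4$ otherwise. Store the list with its labels. Approximating each $q_b$ within a factor $1\pm\gamma/100$ then decides $L$. \qed
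\end{proof}

\begin{proof}[of Theorem~\ref{lower}]
Let $L\in\pp$ and take $n=n(k)$ from Lemma~\ref{network}. Since a valid explanation exists, replacing any output of $\mathcal A$ that is not an explanation by $0^n$ does not lower the success probability. So we may assume that $\mathcal A$ always outputs an explanation. Let $F=\{0,1\}^n\setminus\Omega_n$ in case (i) and $F=\Omega_n$ in case (ii). By admissibility, $F$ is nonempty for large $k$.

We can sample almost uniformly from $F$. The set $\{z:\val(z)<m\}$ is a disjoint union of at most $n$ subcubes, so the number of elements of $F$ with a given prefix can be computed from sums of binomial coefficients. With $m$ and $d$ hard-wired, a polynomial-size circuit can therefore compute the $i$th element of $F$ from $i$. Reduce a uniform $2n$-bit integer modulo $|F|$ to obtain $i$. This yields a random $z\in F$ that takes each value with probability in the range $(1\pm2^{-n})/|F|$.

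On input $\mathbf x$, let $C$ build the instance of Lemma~\ref{network}, run $\mathcal A$ to obtain $\h$, draw $z$ independently, and output $\h\oplus z$. The output is $\hs=(L(x_1),\dots,L(x_n))$ exactly if $z=\h\oplus\hs$. So $p_0(\mathbf x)$ lies in the range
\[
(1\pm2^{-n})\,\frac{\pr[\h\oplus\hs\in F]}{|F|}.
\]
In case (i) the numerator is the failure probability of $\mathcal A$, which is at most $(1-n^{-c})|F|2^{-n}$. In case (ii) it is the success probability, which is at least $(1+n^{-c})|F|2^{-n}$. For large $k$, the corresponding part of Lemma~\ref{guess} applies with $\delta=n^{-c}/2$. \qed
\end{proof}

In the instances of Lemma~\ref{network}, every explanation is within a factor $1+1/n$ of the best. A requirement on the value of the explanation is then void, and only the requirement on its distance remains. This gives a lower bound for the value variants left open in \cite{Kwisthout18}, although not in the form of \nppp-hardness.

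\begin{corollary}
\label{value}
Fix $\rho>1$, and replace the rank requirement by $\pr(\h\mid\e)\ge\pr(\hs\mid\e)/\rho$. Unless $\pp\subseteq\nppoly$, neither the dissimilar problem with $1\le d\le n$ nor the similar problem with $0\le d<n$ has a deterministic polynomial-time algorithm on $\mathcal L(\Delta,\epsilon)$, even if a valid explanation is promised to exist.
\end{corollary}

The evidence serves only to load $x_{\mathbf A}$ into the register. For $\Delta=2$ we can drop it and instead compute $X_i$ as the disjunction of $S_{1,j_1}\wedge S_{2,j_2}$ over all $j$ for which the $i$th bit of $x_j$ is $1$. This takes at most $2nk$ more gates, so that $r\le3nQ(k)\le n^{1+\epsilon}$. Equation (\ref{posterior}) is unchanged.

\begin{corollary}
\label{noevidence}
Theorem~\ref{lower} also holds for lexicographic instances with indegree at most two, no evidence, and at most $n^{1+\epsilon}$ intermediate variables.
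\end{corollary}

\subsection{An algorithm below the threshold}
\label{algorithm}

We now show that the exponent $1/\Delta$ in Theorem~\ref{lower}(i) cannot be lowered, unless its conclusion holds outright. Let
\[
D=\sum_{i=0}^{\Delta}\binom ri\le(r+1)^\Delta
\]
be the dimension of the space of multilinear polynomials of degree at most $\Delta$ in the intermediate variables. The instances below need not be lexicographic.

\begin{theorem}
\label{upper}
Fix $\Delta$. For binary networks of indegree at most $\Delta$, the following can be found in deterministic polynomial time:
\begin{enumerate}
\item[(i)] an explanation at distance at least $\lfloor n/(D+1)\rfloor$ from $\hs$, if all explanation variables are leaves;
\item[(ii)] an explanation other than $\hs$, if $n^2>(\Delta+1)^2ND$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first remove ties and zeros, and make the logarithms of the table entries rational. Let $B$ be the product of the denominators of all entries, so that every $\pr(\h,\e)$ is a multiple of $1/B$. Put
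\[
\kappa=\frac1{2^{n+1}B},\qquad f(\h)=\pr(\h,\e)\,2^{-\kappa\val(\h)}.
\]
Since $\kappa\val(\h)<1/(2B)$, we have $f(\hs)\ge\pr(\hs,\e)-1/(2B)\ge1/(2B)$. If $\h$ is less probable than $\hs$, then $f(\hs)-f(\h)\ge1/(2B)$. If $\h\ne\hs$ is equally probable, then $\val(\h)>\val(\hs)$, and $f(\hs)-f(\h)\ge f(\hs)(1-2^{-\kappa})\ge\kappa/(4B)$. So $\hs$ maximizes $f$ with a margin of at least $\kappa/(4B)$.

Let $\zeta=\kappa/(16BN2^N)$. Replace each table entry by a number $2^\lambda$ within $\zeta$ of it, where $\lambda\le0$ is rational. For a zero entry take $\lambda=-\lceil\log_2(1/\zeta)\rceil$. For any other entry, approximate its binary logarithm from below to within $\zeta$. The exponents $\lambda$ can be computed in polynomial time. Define $\tilde f$ like $f$, but from the new entries. Each product of $N$ entries changes by at most $N\zeta$, so $|\tilde f-f|\le2^NN\zeta=\kappa/(16B)$. Hence $\hs$ is the unique maximizer of $\tilde f$.

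\smallskip\noindent{\em Excluding one assignment to a group.}
Let $K$ index $D+1$ explanation variables, no two of which occur in the same CPT. Fix values for all other explanation variables. As a function of the values $z\in\{0,1\}^K$ of the group, $\tilde f$ takes the form
\[
\Phi(z)=\sum_{\mathbf i\in\{0,1\}^r}a(\mathbf i)\,2^{\sum_{j\in K}z_j\ell_j(\mathbf i)},\qquad a(\mathbf i)>0 .
\]
Here $\ell_j(\mathbf i)$ is the change in the total exponent when $H_j$ goes from $0$ to $1$. It is the sum of the constant $-\kappa2^{n-j}$ and one term for each CPT in which $H_j$ occurs. Such a CPT involves at most $\Delta$ other variables. So $\ell_j$ is a multilinear polynomial of degree at most $\Delta$ in $\mathbf i$, and its rational coefficients can be computed in polynomial time. The displayed formula extends $\Phi$ to a convex function on $\mathbb R^K$.

Since $|K|>D$, Gaussian elimination finds a nonzero vector $\beta$ with $\sum_{j\in K}\beta_j\ell_j=0$. Put $z_j=1$ if $\beta_j<0$, and $z_j=0$ otherwise. We claim that $z$ is not the unique maximizer of $\Phi$ on $\{0,1\}^K$. For small $s>0$, the point $z'=z+s\beta$ lies in $[0,1]^K$, differs from $z$, and satisfies $\Phi(z')=\Phi(z)$. It is a convex combination of points of $\{0,1\}^K$ that gives positive weight to some point other than $z$. If $z$ were the unique maximizer, convexity would give $\Phi(z')<\Phi(z)$. This proves the claim.

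\smallskip\noindent{\em (i)}
If the explanation variables are leaves, then no two of them occur in the same CPT, and the polynomials $\ell_j$ do not depend on the values fixed outside $K$. Take $\lfloor n/(D+1)\rfloor$ disjoint groups, assign to each its vector $z$, and set the remaining variables to $0$. For any one group, apply the claim with the outside values fixed as in $\hs$. The restriction of $\hs$ to the group is then the unique maximizer of $\Phi$, so it differs from $z$. Every group thus contributes at least $1$ to the distance.

\smallskip\noindent{\em (ii)}
Join two explanation variables if they occur in the same CPT. This graph has at most $N\binom{\Delta+1}2$ edges. The greedy minimum-degree algorithm attains Tur\'an's bound, and so finds an independent set of size at least
\[
\frac{n^2}{n+\Delta(\Delta+1)N}\ge\frac{n^2}{(\Delta+1)^2N}>D .
\]
Choose $K$ inside this set, fix all other explanation variables to $0$, and assign $z$ to $K$. If the result were $\hs$, then $z$ would be the unique maximizer of $\Phi$, contrary to the claim. \qed
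\end{proof}

\begin{corollary}
\label{threshold}
Fix $\Delta\ge2$ and $0<\epsilon<1/\Delta$. Consider $(2^n,1)$-\dpmap\ on binary networks with indegree at most $\Delta$ and $|\mathbf E|\le n^{1+\epsilon}$. For $r\le n^{1/\Delta-\epsilon}$ it has a deterministic polynomial-time algorithm. For $r\le n^{1/\Delta+\epsilon}$ it has none, unless $\pp\subseteq\nppoly$. If the explanation variables are required to be leaves, the same holds for $(2^n,d)$-\dpmap\ with any constant $d\ge1$.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{lower}(i). If $r\le n^{1/\Delta-\epsilon}$, then $D=O(n^{1-\Delta\epsilon})$ and $N=O(n^{1+\epsilon})$. Hence $D=o(n)$ and $ND=o(n^2)$, and Theorem~\ref{upper} applies for large $n$. For bounded $n$ the network has boundedly many variables, and exhaustive search suffices. \qed
\end{proof}

\subsection{On \np-hardness}
\label{nphard}

The results of \cite{Kwisthout18} are proved by polynomial-time reductions, whereas ours derive a collapse of complexity classes. At the mildest parameters, a reduction is unlikely to exist.

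\begin{proposition}
If \textsc{SAT} has a polynomial-time Turing reduction to $(2^n,1)$-\dpmap\ whose queries are binary networks with $r\le n$, and which is correct for all valid answers to its queries, then $\np\subseteq\bpp$.
\end{proposition}

\begin{proof}
Let $T$ be a polynomial bound on the number of queries. Answer a query with $2^n\le4T$ by exhaustive search over its $2^{n+r}\le16T^2$ assignments. Answer every other query by a uniform guess, which is invalid with probability less than $1/(4T)$. With probability at least $\frac34$ all answers are valid. \qed
\end{proof}

\section{Conclusion}
\label{conclusion}

Unless $\pp\subseteq\nppoly$, the deterministic intractability of finding similar and dissimilar explanations persists until just one of the $2^n$ explanations is forbidden. Unless the polynomial hierarchy collapses, randomized algorithms cannot noticeably improve on blind guessing on all of our instances. For binary networks of indegree at most $\Delta$ with a nearly linear number of evidence variables, the task of avoiding the MAP explanation becomes hard at about $n^{1/\Delta}$ intermediate variables. Below that point the effects of the explanation variables on the rest of the network are linearly dependent, and a dependence identifies an explanation that cannot be the best.

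Three limitations remain. First, our algorithm addresses only the distance requirement, and we do not know the threshold for rank requirements such as $m=2^n-1$. Second, without evidence our bounds leave a gap between $n^{1/\Delta-\epsilon}$ and $n^{1+\epsilon}$ intermediate variables. Third, our networks are far from being polytrees, and the lower bound rests on the hardness of inference in them. The question about polytrees raised in \cite{Kwisthout18} is therefore not answered here.

\end{document}
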